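# Exact Robustness Limits of Maximum Correntropy Estimation for Dynamic Errors-in-Variables Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a scalar *errors-in-variables* (EIV) model, the *maximum correntropy criterion* (MCC) withstands arbitrarily large outliers in both input and output. The dynamic case has remained open, because one input outlier spoils $p$ regression samples of a $p$-tap filter. We determine the worst-case limits of this problem. Suppose that fractions $\alpha$ of the input and $\beta$ of the output are corrupted adversarially, and let $\theta^*=2\alpha/(1-2\beta)$. If $\alpha+\beta<1/2$, an MCC estimator with a latent input recovers every filter from $O(p\log p)$ samples. Recovery is exact when there is no other noise. Otherwise the frequency response is accurate to a constant times the noise level, except on a fraction of frequencies arbitrarily close to $\theta^*$. No estimator can improve the threshold $1/2$ or the fraction $\theta^*$. The minimax coefficient error equals the output noise level times $[\tan(\pi(1+\theta^*)/4)+o(1)]^p$. For Gaussian random filters, we also give a polynomial-time algorithm that tolerates an inverse polylogarithmic fraction of outliers.

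## I. INTRODUCTION

A few gross errors in the data can ruin a least squares estimate. Correntropy [1] limits the influence of each residual, and the *maximum correntropy criterion* (MCC) is now a standard tool in robust regression and adaptive filtering. For a scalar *errors-in-variables* (EIV) model [2], Chen, Xing, Zhao, Xu and Príncipe [3] proved that the MCC error is of the order of the small noise whenever more than half of the samples are free of outliers. They posed the extension to dynamic models as an open problem and simulated a finite impulse response (FIR) system.

Several neighboring problems have been treated. Bako [4] bounded the MCC error in multivariate regression in terms of the fraction of bad regression samples. Xu, Bai and Cho [5] identified FIR systems under output outliers, and Kim and Lavaei [6] studied attacked partially observed systems, in both cases with a known input. Corrupted regressors occur in work on autoregressions [7] and state-space models [8], where every regression sample touched by an outlier is treated as bad. For a $p$-tap filter, that approach must stop at an input outlier fraction of $1/p$, since every sample can then be bad. This is the propagation of outliers [9]. For independent Gaussian regressors it is a true obstruction: Diakonikolas et al. [10] showed that corrupting slightly more than a fraction $2/p$ of each coordinate rules out exact recovery, and that a fraction $7/\sqrt p$ forces a constant relative error.

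We show that the shift structure of a dynamic model removes this obstruction, and we compute what the outliers still cost. For outlier fractions $\alpha$ in the input and $\beta$ in the output, put

$$\theta^*=\frac{2\alpha}{1-2\beta},\qquad \tau(\theta)=\tan\frac{\pi(1+\theta)}{4}. \tag{1}$$

The breakdown threshold is $\alpha+\beta=1/2$ at every filter length. Below it, a bound of the form found in [3] holds frequency by frequency, outside a fraction of the frequency axis whose optimal value is $\theta^*$. The minimax coefficient error grows by the factor $\tau(\theta^*)$ per tap. A correntropy estimator attains all three limits.

Section II introduces the model and the estimator. Section III contains the upper bound, the matching lower bound and a polynomial-time result. Section IV evaluates the bounds in examples, and Section V concludes.

## II. MCC BASED PARAMETER ESTIMATION FOR DYNAMIC EIV MODEL

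An unknown filter $w_0\in\mathbb R^p$ is driven by an unobserved input $x$. We observe

$$\tilde x_j=x_j+u_j\quad(j\in J_N),\qquad d_i=\sum_{k=0}^{p-1}w_{0,k}\,x_{i-k}+v_i\quad(i\in I_N), \tag{2}$$

where $I_N=\{1,\dots,N\}$, $J_N=\{2-p,\dots,N\}$ and $N\ge p$. Let $n=|J_N|\le 2N$. Write $T_w$ for the $N\times n$ convolution matrix of $w$, so that $d=T_{w_0}x+v$.

Let $G_\sigma(e)=\exp(-e^2/2\sigma^2)$, and let $G_0(e)$ be the indicator of $e=0$. The usual MCC estimate maximizes

$$J_{MCC}(w)=\sum_{i\in I_N}G_\sigma\big(d_i-(T_w\tilde x)_i\big). \tag{3}$$

This estimate fails at $\alpha\approx1/p$, even without other noise. Let all taps of $w_0$ be nonzero, and add a number $A$ to every $p$-th input. As $A\to\infty$, $J_{MCC}$ tends to zero uniformly on any ball around $w_0$ of radius less than $\min_k|w_{0,k}|$. Meanwhile $J_{MCC}(0)$ is a positive constant for any fixed $\sigma>0$.

We therefore estimate the input together with the filter, so that each outlier is charged only once. For a weight $\theta\in(0,1)$, define

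$$J(w,z)=\sum_{j\in J_N}G_{\sigma_u}(\tilde x_j-z_j)+\theta\sum_{i\in I_N}G_{\sigma_v}\big(d_i-(T_wz)_i\big). \tag{4}$$

A *latent-input MCC estimate* is any $\hat w$ such that $J(\hat w,\hat z)\ge\sup J-1$ for some $\hat z\in\mathbb R^n$.

Latent inputs are familiar from structured total least squares [11] and robust likelihood methods [12], and correntropy was combined with total least squares in [13]. Our contribution is the analysis of (4). In it, the weight $\theta$ turns out to be the fraction of frequencies that the estimator may give up.

## III. MAIN RESULTS

For a finitely supported sequence $a$, let $H_a(\omega)=\sum_k a_ke^{-\mathrm ik\omega}$. We write $\check a$ for the time reversal of $a$ and $a_S$ for its restriction to $S$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, so $\|a*b\|\le\|H_a\|_\infty\|b\|$ and $\|T_w\|\le\|H_w\|_\infty$. Let $m$ be the uniform probability measure on $[-\pi,\pi]$. Fix $\alpha,\beta\in[0,1/2)$, $\varepsilon_u,\varepsilon_v\ge0$ and $c>0$.

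*Assumption 1:* At most $\alpha N$ indices have $|u_j|>\varepsilon_u$, and at most $\beta N$ indices have $|v_i|>\varepsilon_v$.

*Assumption 2:* The input is random, $\mathbf E\|x\|^2\le c^2N^2$, and every fixed orthogonal projection $P$ of rank $k\ge1$ satisfies

$$\Pr\big(\|Px\|\le tc\sqrt k\big)\le t^k\qquad\text{for all }t>0. \tag{5}$$

**Remark 1:** The positions and values of the outliers, as well as the small noises, may depend arbitrarily on $x$ and $w_0$. Assumption 2 is an excitation condition, and its moment bound is mild, since it allows variances of order $c^2N$. Any Gaussian input with covariance at least $ec^2I$ satisfies (5), because a $k$-dimensional ball of radius $r\sqrt k$ has volume at most $(2\pi er^2)^{k/2}$. Independent samples with densities at most $B$ also satisfy it, with $c$ of order $1/B$, because their $k$-dimensional projections have density at most $(CB)^k$ [14].

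### A. Upper Bound

*Theorem 1:* Let $\alpha+\beta<1/2$ and $\theta^*<\theta<1$. Put $\gamma=\theta(1-2\beta)-2\alpha$ and $\lambda=5/\sqrt\gamma$. There is a constant $K$, depending only on $\gamma$, with the following property. Suppose that Assumption 2 holds and

$$N\ge Kp\log(2p),\qquad \lambda\varepsilon_u\le\sigma_u\le c/K,\qquad \sigma_v\ge\lambda\varepsilon_v.$$

Then, with probability at least $1-2/N$, simultaneously for all $w_0$ and all noises obeying Assumption 1, every latent-input MCC estimate satisfies

$$m\big\{\omega:|H_{\hat w}(\omega)-H_{w_0}(\omega)|>\xi\big\}\le\theta,\qquad \xi=\frac Kc\big(\sigma_v+\|H_{w_0}\|_\infty\,\sigma_u\big). \tag{6}$$

The proof rests on a lemma. It says that a signal occupying enough bandwidth cannot be cancelled by a sparse sequence passed through any filter, however large or ill-conditioned.

*Lemma 1:* Let $0<\gamma<1$ and $\kappa=\gamma e^{-10/\gamma}/4$. Call $(a,b,R,S)$ *admissible* if $a,b\in\mathbb R^p$, $R\subset I_N$, $S\subset J_N$ and

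$$m\{|H_a|\ge1\}\,|R|-|S|\ge 3\gamma N/4. \tag{7}$$

Suppose that Assumption 2 holds and $N\ge K_0(\gamma)\,p\log(2p)$, with $K_0(\gamma)$ large enough. Then, with probability at least $1-2/N$,

$$\big\|\big(T_a(x+h)+T_bf\big)_R\big\|^2+\|h\|^2\ge\kappa^2c^2N \tag{8}$$

for all admissible $(a,b,R,S)$, all $h\in\mathbb R^n$ and all $f$ supported on $S$.

*Proof:* Let $A$ consist of the rows $R$ of $T_a$, and let $B$ be the $R\times S$ submatrix of $T_b$. Set

$$\Gamma=I+AA^T+BB^T,\qquad F=A^T\Gamma^{-1}A.$$

Then $0\preceq F\preceq I$, and the ridge regression formula gives

$$x^TFx=\min_{h,f}\ \|A(x+h)+Bf\|^2+\|h\|^2+\|f\|^2. \tag{9}$$

It suffices to prove $x^TFx\ge\kappa^2c^2N$ for all admissible quadruples. Indeed, replacing $(b,f)$ by $(sb,f/s)$ and letting $s\to\infty$ then removes the last term of (9).

*Step 1: a fixed quadruple.* Let $E=\{|H_a|\ge1\}$. For $y$ supported on $R$,

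$$\|A^Ty\|^2=\int|H_a|^2|H_y|^2\,dm\ge\int_E|H_y|^2\,dm=:y^TQy.$$

Here $0\preceq Q\preceq I$ and $\operatorname{tr}Q=m(E)|R|$. Hence at least $m(E)|R|-\gamma N/4$ eigenvalues of $Q$ are at least $\gamma/4$. Intersect the span of their eigenvectors with $\ker B^T$. By (7), the resulting subspace has dimension at least $k=\lceil\gamma N/2\rceil$.

For nonzero $y$ in this subspace, $z=A^Ty$ satisfies $\|z\|^2\ge\gamma\|y\|^2/4$, and

$$z^TFz\overset{(a)}{\ge}\frac{(y^TAz)^2}{y^T\Gamma y}\overset{(b)}{=}\frac{\|z\|^4}{\|y\|^2+\|z\|^2}\ge\frac\gamma5\|z\|^2, \tag{10}$$

where (a) is the Cauchy–Schwarz inequality and (b) uses $B^Ty=0$. Thus $F$ has $k$ eigenvalues that are at least $\gamma/5$, and $F\succeq(\gamma/5)P$ for some projection $P$ of rank $k$. Applying (5) with $t=e^{-10/\gamma}$ gives

$$\Pr\big(x^TFx\le\gamma^2t^2c^2N/10\big)\le e^{-5N}. \tag{11}$$

*Step 2: all quadruples.* The filters are unbounded, so we discretize $F$ instead of $(a,b)$. We use the following form of Warren's theorem [15, Thm. 6.2.1]: $r$ real polynomials of degree at most $D$ in $\ell$ variables, with $r\ge\ell\ge2$, have at most $(50Dr/\ell)^\ell$ sign patterns in $\{-,0,+\}^r$.

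Fix $R$ and $S$. Each entry of $F$ has the form $q_{jl}/q$, where $q=\det\Gamma\ge1$, and $q_{jl}$ and $q$ are polynomials of degree at most $2N$ in the $2p$ variables $(a,b)$. Consider the polynomials

$$q_{jl}-\nu N^{-4}q,\qquad \nu\in\mathbb Z,\ |\nu|\le N^4.$$

There are at most $12N^6$ of them, so they have at most $(600N^7)^{2p}\le e^N$ sign patterns. Matrices $F,F'$ with the same pattern differ by at most $N^{-4}$ in each entry, so $\|F-F'\|\le2N^{-3}$.

For each $R$, $S$ and sign pattern, choose one admissible representative if there is one. This gives at most $(8e)^N$ deterministic matrices. By (11), all of them satisfy $x^TFx>\gamma^2t^2c^2N/10$, except with probability $e^{-N}$. By Markov's inequality, $\|x\|^2\le c^2N^3$, except with probability $1/N$. On these two events, every admissible quadruple satisfies

$$x^TFx\ge\gamma^2t^2c^2N/10-2c^2\ge\kappa^2c^2N. \qquad\blacksquare$$

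*Proof of Theorem 1:* Take $K\ge\max\{K_0,\,5\lambda/\kappa,\,32/\gamma\}$ and work on the event of Lemma 1. Consider the loss $\Lambda=n+\theta N-J$. At $(w_0,x)$, a sample that is not an outlier contributes at most $1/(2\lambda^2)=\gamma/50$. Since $\alpha+\theta\beta=(\theta-\gamma)/2$,

$$\Lambda(\hat w,\hat z)\le(\alpha+\theta\beta)N+\frac{3\gamma N}{50}+1\le\Big(\alpha+\theta\beta+\frac\gamma8\Big)N\le\frac N2.$$

Define

$$S'=\{j:|\tilde x_j-\hat z_j|>\lambda\sigma_u\},\qquad U'=\{i:|d_i-(T_{\hat w}\hat z)_i|>\lambda\sigma_v\}.$$

On these sets the kernels are at most $e^{-\lambda^2/2}\le\gamma/8$. Thus $(1-\gamma/8)(|S'|+\theta|U'|)\le\Lambda(\hat w,\hat z)$, which implies

$$|S'|+\theta|U'|\le(\alpha+\theta\beta+\gamma/4)N.$$

Add the true input outliers to $S'$ and the true output outliers to $U'$, and call the resulting sets $S$ and $U$. With $R=I_N\setminus U$,

$$\theta|R|-|S|\ge(\theta-2\alpha-2\theta\beta-\gamma/4)N=3\gamma N/4. \tag{12}$$

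Write $\hat z-x=f+h$, where $f$ is supported on $S$ and $h$ vanishes on $S$. Then $|h_j|\le2\lambda\sigma_u$, so

$$\|h\|\le3\lambda\sigma_u\sqrt N\le3\lambda c\sqrt N/K.$$

Put $\delta=\hat w-w_0$. We have

$$\begin{aligned}\big\|(T_\delta(x+h)+T_{\hat w}f)_R\big\|&=\big\|(T_{\hat w}\hat z-T_{w_0}x-T_{w_0}h)_R\big\|\\&\overset{(c)}{\le}2\lambda\sigma_v\sqrt N+\|H_{w_0}\|_\infty\|h\|\le\frac{3\lambda c\,\xi\sqrt N}{K},\end{aligned} \tag{13}$$

where (c) holds because, for $i\in R$, both $(T_{\hat w}\hat z)_i$ and $(T_{w_0}x)_i$ are within $\lambda\sigma_v$ of $d_i$.

If (6) fails, then $m\{|H_\delta|\ge\xi'\}\ge\theta$ for some $\xi'>\xi$. By (12), the quadruple $(\delta/\xi',\hat w/\xi',R,S)$ is admissible. Now (8) and (13) give $\kappa^2\le18\lambda^2/K^2$, which contradicts the choice of $K$. $\blacksquare$

To pass from frequencies to coefficients, we use the sharp Remez inequality of Tikhonov and Yuditskii [16]. Suppose that a polynomial of degree at most $k$ is bounded by $1$ on a subset of the unit circle of normalized measure at least $1-\theta$. Then it is bounded on the whole circle by $C_k(\sec(\pi\theta/2))$, where $C_k$ is the Chebyshev polynomial. Since $C_k(\sec(\pi\theta/2))=(\tau(\theta)^k+\tau(\theta)^{-k})/2$, we obtain two corollaries.

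*Corollary 1:* On the event of Theorem 1,

$$\|\hat w-w_0\|\le\|H_{\hat w}-H_{w_0}\|_\infty\le\xi\,\tau(\theta)^{p-1}. \tag{14}$$

*Corollary 2:* If moreover $\varepsilon_u=\varepsilon_v=0$, then $\hat w\to w_0$ as the bandwidths tend to zero, and $\hat w=w_0$ when $\sigma_u=\sigma_v=0$.

**Remark 2:** With $\sigma_u=\lambda\varepsilon_u$ and $\sigma_v=\lambda\varepsilon_v$, the level $\xi$ is a constant times $(\varepsilon_v+\|H_{w_0}\|_\infty\varepsilon_u)/c$. For $p=1$ this has the form of the bound in [3]. The constant $K=e^{O(1/\gamma)}$ is large, but it depends neither on $p$ nor on $w_0$. The trace count in Step 1 is the classical time–bandwidth argument of Landau [17].

**Remark 3:** The signals themselves cannot be recovered in general, since an adversary can change one input and the $p$ outputs that it feeds in a consistent way. Theorem 1 identifies the system nevertheless.

### B. Lower Bound

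*Theorem 2:* Let $\varepsilon_u=0$ and $p\ge2$.

1. Let $0<\theta<\min\{\theta^*,1\}$ and $\varepsilon_v>0$. There is $K'=K'(\alpha,\beta,\theta)$ such that, for $N\ge K'p$, some Gaussian input law obeying Assumption 2 has the following property. For every estimator, even one that knows this law, there are a filter $w_0$ and noises obeying Assumption 1 for which
$$\|\hat w-w_0\|\ge\frac{\varepsilon_v\,\tau(\theta)^{p-1}}{K'c\sqrt{p\log N}} \tag{15}$$
with probability at least $1/2-1/N$.
2. Let $\alpha+\beta>1/2$, let the input be white Gaussian, and let $N/p$ be large enough. For every $w$, the filters $w$ and $-w$ can produce identically distributed data, even with $\varepsilon_v=0$.

*Proof:* For part 1, we construct an input whose low-frequency content can be negated by changing few samples.

*Step 1: the input.* Choose integers $0<r<q$ with $\theta<r/q<\theta^*$. Let

$$S=\{j:j\bmod q\in\{0,\dots,r-1\}\},\qquad \Omega=\{\omega:\pi\theta\le|\omega|\le\pi\}.$$

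Let $f$ have independent standard Gaussian entries on $S$ and vanish elsewhere. Let $g$ be an independent, centered, stationary Gaussian sequence whose spectral density with respect to $m$ is the indicator of $\Omega$. For finitely supported $y$,

$$\operatorname{Var}\langle y,f+g\rangle=\|y_S\|^2+\|y\|_\Omega^2,\qquad \|y\|_\Omega^2:=\int_\Omega|H_y|^2\,dm\le\|y\|^2.$$

We claim that this variance is at least $\eta\|y\|^2$ for some $\eta=\eta(q,r)>0$. First let $y$ vanish on $S$, and put $Y_l(\omega)=\sum_{j\equiv l\,(\mathrm{mod}\ q)}y_je^{-\mathrm ij\omega}$. Then

$$H_y(\omega+2\pi k/q)=\sum_{l=r}^{q-1}e^{-2\pi\mathrm ikl/q}\,Y_l(\omega),\qquad k=0,\dots,q-1.$$

At least $q-r$ of these $q$ frequencies lie in $\Omega$ modulo $2\pi$. Any $q-r$ of the equations form, up to unimodular row factors, an invertible Vandermonde system. Let $s_0>0$ be the least singular value among these finitely many systems. Integration over $\omega$ gives $q\|y\|_\Omega^2\ge s_0^2\|y\|^2$. For general $y$, apply this to $y-y_S$ to get

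$$\|y\|\le\|y_S\|+\frac{\sqrt q}{s_0}\big(\|y\|_\Omega+\|y_S\|\big).$$

This proves the claim.

Put $s=c\sqrt{e/\eta}$ and $x=s(f+g)$. By Remark 1, $x$ satisfies (5). Also $\mathbf E\|x\|^2\le4s^2N\le c^2N^2$ when $K'$ is large.

*Step 2: the filter.* Let $w^\circ\in\mathbb R^p$ be the Dolph–Chebyshev filter [18], given by

$$H_{w^\circ}(\omega)=e^{-\mathrm i(p-1)\omega/2}\,C_{p-1}\!\left(\frac{\cos(\omega/2)}{\cos(\pi\theta/2)}\right).$$

Then $|H_{w^\circ}|\le1$ on $\Omega$, and

$$\|w^\circ\|\ge|H_{w^\circ}(0)|/\sqrt p\ge\tau(\theta)^{p-1}/(2\sqrt p).$$

Each $(T_{w^\circ}g)_i$ is Gaussian with variance at most $1$. With $\mu=\varepsilon_v/(2s\sqrt{\log N})$, the event

$$\mathcal G=\Big\{\max_i\mu s\,|(T_{w^\circ}g)_i|\le\varepsilon_v\Big\}$$

therefore has probability at least $1-2/N$.

*Step 3: two explanations of the same data.* Let $N_1=N-2\lfloor\beta N\rfloor$. Obtain $x'$ from $x$ by negating $f_j$ for all $j\le N_1$. Then $x'$ has the same law as $x$. When $K'$ is large, the number of positions where they differ is at most

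$$\frac rq(N_1+p-1)+r\le2\lfloor\alpha N\rfloor.$$

Choose $\tilde x$ to differ from each of $x$ and $x'$ in at most $\lfloor\alpha N\rfloor$ positions. Set

$$d_i=\begin{cases}\mu s\,(T_{w^\circ}f)_i,& i\le N_1,\\ \mu\,(T_{w^\circ}x)_i,& N_1<i\le N_1+\lfloor\beta N\rfloor,\\ -\mu\,(T_{w^\circ}x')_i,& i>N_1+\lfloor\beta N\rfloor.\end{cases}$$

For $i\le N_1$, the output noise is $-\mu s(T_{w^\circ}g)_i$ under $(\mu w^\circ,x)$ and $+\mu s(T_{w^\circ}g)_i$ under $(-\mu w^\circ,x')$. Hence, on $\mathcal G$, both explanations obey Assumption 1. Outside $\mathcal G$, let both adversaries add no noise.

On $\mathcal G$, the estimate is at distance at least $\mu\|w^\circ\|$ from one of the two filters. This proves (15).

For part 2, repeat Step 3 with $S=\mathbb Z$, $g=0$ and $w$ in place of $\mu w^\circ$. The budget suffices because $N_1+p-1\le2\lfloor\alpha N\rfloor$ when $1-2\beta<2\alpha$ and $N/p$ is large. $\blacksquare$

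Let $\mathcal E_p$ denote the minimax error. This is the infimum of the radii $r$ for which some estimator guarantees $\|\hat w-w_0\|\le r$ with probability at least $2/3$, for every $w_0$ and all inputs and noises obeying Assumptions 1 and 2.

*Corollary 3:* Let $\alpha>0$, $\alpha+\beta<1/2$, $\varepsilon_u=0$ and $\varepsilon_v>0$. Let $p\to\infty$ with $N/(p\log p)\to\infty$ and $\log\log N=o(p)$. Then

$$\lim_{p\to\infty}\left(\frac{c\,\mathcal E_p}{\varepsilon_v}\right)^{1/p}=\tan\left[\frac\pi4\left(1+\frac{2\alpha}{1-2\beta}\right)\right]. \tag{16}$$

Moreover, no estimator with values in $\mathbb R^p$ can guarantee the inequality in (6) with probability $2/3$ for a fixed $\theta<\theta^*$, even at a level $\xi=e^{o(p)}\varepsilon_v/c$.

*Proof:* For the upper bound, apply (14) with $\sigma_u=0$ and $\sigma_v=\lambda\varepsilon_v$, and let $\theta\downarrow\theta^*$ after $p\to\infty$. For the lower bound, apply (15) and let $\theta\uparrow\theta^*$. An estimator violating the last statement would, by the Remez inequality, have error at most $e^{o(p)}\tau(\theta)^p\varepsilon_v/c$. This contradicts (16). $\blacksquare$

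**Remark 4:** The two kinds of outliers act differently. Output outliers alone destroy no positive fraction of the frequencies. They shorten the usable record to $(1-2\beta)N$, and the input outliers then act at a higher density on what remains. The limit (16) is a worst case over filters and exciting inputs. It may be smaller for a particular known input law.

### C. A Polynomial-Time Estimator

The criterion (4) is not concave, and we do not claim that it can be maximized efficiently. For Gaussian random filters, a common model of multipath channels, an alternating convex scheme already goes far beyond the fraction $1/p$.

*Theorem 3:* Let $x\sim\mathcal N(0,I_n)$ and $w_0\sim\mathcal N(0,I_p/p)$, with $p$ larger than an absolute constant. Suppose that

$$N\ge3p\log^{36}p,\qquad \alpha+\beta\le\log^{-57}p.$$

Given any $\varepsilon>0$ with $\varepsilon\ge\varepsilon_u+\varepsilon_v$, the algorithm below runs in time polynomial in the size of the data and $\log(2+1/\varepsilon)$. With probability at least $1-8/p^2$, for all noises obeying Assumption 1, it returns $\hat w$ with

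$$\|\hat w-w_0\|\le3\varepsilon\log^{24}p.$$

In particular, when outliers are the only noise, $w_0$ is recovered to any precision.

*The algorithm.* Put $L=\log^3p$ and $M=\lceil pL^{12}\rceil$. A *window* consists of $M$ consecutive outputs and the inputs that feed them, reindexed by $I_M$ and $J_M$. Within a window, we use the following notation.

- $t_j\le p$ is the number of outputs fed by input $j$, and $s_i=\min\{i,M+1-i,p\}$. If input $j$ feeds output $i$, then $s_i\le t_j$.
- An input sequence splits as $z=z^\circ+z^b$, where $z^\circ$ is its restriction to $\{j:t_j=p\}$.
- $X_z$ is the $M\times p$ matrix with $X_zw=T_wz$. It satisfies $\|X_z\|\le\|H_z\|_\infty$.

For an input–output pair $e=(f,g)$, set $D_we=g-T_wf$ and

$$|e|_1=\sum_j|f_j|+\sum_i\sqrt{p/s_i}\,|g_i|,\qquad |e|_2^2=\sum_j\frac{t_j}{p}f_j^2+\sum_ig_i^2.$$

Define the convex sets

$$\mathcal W=\{w:\|H_w\|_\infty\le L\},\qquad \mathcal Z=\{z:\|H_{z^\circ}\|_\infty+\|H_{z^b}\|_\infty\le L\sqrt M\}.$$

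In each of the $N-M+1$ windows, start from $w=0$ and $\eta=2$. While $\eta\ge\varepsilon L^8$, perform

$$(z,y)\leftarrow\arg\min_{z\in\mathcal Z,\ y}\ \tfrac12\|y-T_wz\|^2+\eta L^5\,|(z-\tilde x,\,y-d)|_1, \tag{17}$$

$$w\leftarrow\operatorname{Proj}_{\mathcal W}\Big(w+\tfrac1MX_z^T(y-T_wz)\Big),\qquad \eta\leftarrow\eta/2. \tag{18}$$

Each window yields a candidate. Return one that lies within $2\varepsilon L^8$ of more than half of the candidates.

Below, $\lesssim$ hides absolute constants, and sequences are extended by zero.

*Lemma 2:* In a fixed window, the following statements hold with probability at least $1-p^{-2}$:

$$\|w_0\|\le2,\qquad w_0\in\mathcal W,\qquad x\in\mathcal Z,\qquad \|X_x^TX_x/M-I\|\le1/8; \tag{19}$$

$$|\langle x,a*b\rangle|\le L\big(\|a\|_1\|b\|+\|a\|\,\|b\|_1\big)\quad\text{for all }a,b\text{ supported in }[-2M,2M]; \tag{20}$$

$$|e|_2\le2\|D_{w_0}e\|+L^2|e|_1/\sqrt p\quad\text{for all }e. \tag{21}$$

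*Proof:* We use the chaining method of [19], [20]. Let $\mathcal B$ be the unit $\ell_1$ ball of sequences supported in $[-2M,2M]$, with the metric $\|H_a-H_{a'}\|_\infty$. Up to a factor $2$, this supremum can be taken over a grid of $O(M)$ frequencies. The first three claims in (19) follow from Gaussian tail bounds and a union bound over this grid.

By Maurey's sampling argument, each $a\in\mathcal B$ is within $O(\sqrt{(\log M)/k})$ of an average of $k$ signed unit impulses or zeros. The logarithm of the $t$-covering number of $\mathcal B$ is therefore $O(t^{-2}\log^2M)$. By a volume argument it is also $O(M\log(3/t))$. Splitting at $t=M^{-1/2}$ shows that Dudley's entropy integral of $\mathcal B$ is $O(\log^2p)$.

For (20), consider the Gaussian process $\langle x,a*b\rangle$ over $a,b\in r\mathcal B$ with $\|a\|,\|b\|\le1$. Its variance is at most $r^2$, and

$$\|a*b-a'*b'\|\le\|H_a-H_{a'}\|_\infty+\|H_b-H_{b'}\|_\infty.$$

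By Dudley's inequality and Gaussian concentration, its supremum is $O(r\log^2p)\le Lr/2$, except with probability $e^{-\log^4p}$. A union bound over dyadic $r\in[1,5\sqrt M]$, together with homogeneity, gives (20). The same argument gives (20) with $\sqrt p\,w_0$ in place of $x$.

Next we use a special case of [20, Thm. 3.1]. Let $\zeta$ be standard Gaussian, and let $\mathcal A$ be a set of matrices of Frobenius norm at most $1$. Suppose that the radius and the entropy integral of $\mathcal A$ in operator norm are at most $\Delta\le1$. Then, for an absolute constant $C$ and $0<t\le1$,

$$\Pr\Big(\sup_{A\in\mathcal A}\big|\|A\zeta\|^2-\mathbf E\|A\zeta\|^2\big|>C\Delta+t\Big)\le2e^{-t^2/(C\Delta^2)}. \tag{22}$$

Take $A=T_h/\sqrt M$ for unit vectors $h\in\mathbb R^p$. Since $h\in\sqrt p\,\mathcal B$, we may use $\Delta=1/L$. This gives the last claim in (19).

For (21), it suffices by homogeneity to prove $\|D_{w_0}e\|\ge1/2$ whenever $|e|_2=1$ and $|e|_1\le\sqrt p/L^2$. For such $e=(f,g)$ we have $f/\sqrt p\in L^{-2}\mathcal B$. Apply (22) to $A=X_f/\sqrt p$ and $\zeta=\sqrt p\,w_0$, again with $\Delta=1/L$. Uniformly in $e$,

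$$\|T_{w_0}f\|^2\ge\sum_j(t_j/p)f_j^2-1/8.$$

To bound the cross term, let $f^{(k)}$ be the part of $f$ with $2^k\le t_j<2^{k+1}$, and let $g^{(k)}$ be the part of $g$ with $s_i<2^{k+1}$. Then $\langle T_{w_0}f^{(k)},g\rangle=\langle w_0,\check f^{(k)}*g^{(k)}\rangle$, and

$$\|f^{(k)}\|\le\sqrt{p/2^k},\quad \|f^{(k)}\|_1\le\sqrt p/L^2,\quad \|g^{(k)}\|\le1,\quad \|g^{(k)}\|_1\le2^{(k+1)/2}/L^2.$$

By (20) for $\sqrt p\,w_0$, each of these at most $1+\log_2p$ terms has absolute value at most $3/L$. So $|\langle T_{w_0}f,g\rangle|\le1/8$, and $\|D_{w_0}e\|^2\ge1-1/8-1/4>1/4$. $\blacksquare$

*Proof of Theorem 3:* Let $O$ be the set of input and output outliers in a window, and put

$$\nu=\sum_{j\in O}1/t_j+\sum_{i\in O}1/s_i.$$

Call the window *good* if (19)–(21) hold and $\nu\le L^{-6}$.

*Step 1: most windows are good.* One outlier contributes at most $M/p+2(1+\log p)\le2L^{12}$ to the sum of $\nu$ over all windows. There are at most $NL^{-19}$ outliers and at least $N/2$ windows. Hence at most a fraction $4/L\le1/4$ of the windows have $\nu>L^{-6}$. By Markov's inequality, with probability at least $1-8/p^2$, at most a fraction $1/8$ violate Lemma 2.

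It remains to show that, in a good window, each iteration preserves $\|w-w_0\|\le\eta$, which holds at the start. More than half of the candidates are then within $\varepsilon L^8$ of $w_0$. A candidate meeting the final rule therefore exists, and any such candidate is within $3\varepsilon L^8$ of $w_0$.

*Step 2: analysis of (17).* Let $\delta=w-w_0$, so that $\|\delta\|\le\eta$ and $\|H_\delta\|_\infty\le2L$. Put

$$e=(f,g)=(z-x,\ y-T_{w_0}x),\qquad \rho=\|D_we\|.$$

Then $y-T_wz=D_we-T_\delta x$. Since $x,z\in\mathcal Z$, both $\|H_f\|_\infty$ and $\|H_{f^b}\|_\infty$ are at most $2L\sqrt M$. In particular, $\|D_{w_0}e\|\le\rho+2\eta L\sqrt M$, and (21) yields

$$\sqrt p\,|e|_2\lesssim\sqrt p\,\rho+\eta L^7p+L^2|e|_1=:V. \tag{23}$$

For any $h\in\mathbb R^p$, the bound (20) gives

$$\begin{aligned}|\langle T_\delta x,g\rangle|&\overset{(d)}{\le}\eta L\big(\sqrt p\,\|g\|+\|g\|_1\big),\\ |\langle T_\delta x,T_hf^\circ\rangle|&\overset{(e)}{\le}L\,\|\check\delta*h\|\,\big(\sqrt{2p}\,|e|_2+|e|_1\big),\\ |\langle T_\delta x,T_hf^b\rangle|&\overset{(f)}{\le}3\eta L\sqrt p\,\|T_hf^b\|.\end{aligned} \tag{24}$$

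Here (d) uses $\langle T_\delta x,g\rangle=\langle x,\check\delta*g\rangle$ and is valid for every $g$. For (e), note that $T_hf^\circ$ is the full convolution $h*f^\circ$, so the inner product equals $\langle x,(\check\delta*h)*f^\circ\rangle$. For (f), apply (d) to $T_hf^b$, which has at most $2p$ nonzero entries.

Take $h=w$. Then $\|\check\delta*w\|\le\eta L$ and $\|T_wf^b\|\le\rho+2L|e|_2$, so (23) and (24) give

$$|\langle T_\delta x,D_we\rangle|\lesssim\eta L^2V.$$

Now compare $(z,y)$ with the feasible point $(x,T_{w_0}x)$ in (17). With $o=(u,v)$, the triangle inequality gives

$$\tfrac12\rho^2+\eta L^5|e|_1\le\langle T_\delta x,D_we\rangle+2\eta L^5\big(|e_O|_1+|o_{O^c}|_1\big). \tag{25}$$

By the Cauchy–Schwarz inequality, $|e_O|_1\le\sqrt{p\nu}\,|e|_2\lesssim L^{-3}V$. Also $|o_{O^c}|_1\lesssim\varepsilon M\lesssim\eta L^4p$, because $\eta\ge\varepsilon L^8$. Therefore

$$\rho^2+\eta L^5|e|_1\lesssim\eta L^2\sqrt p\,\rho+\eta^2L^9p+\eta L^4|e|_1.$$

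For large $p$, the last term is absorbed on the left, and Young's inequality handles the first. Together with (23), this gives

$$\rho\lesssim\eta L^{9/2}\sqrt p,\qquad |e|_1\lesssim\eta L^4p,\qquad \sqrt p\,|e|_2\lesssim\eta L^7p. \tag{26}$$

*Step 3: analysis of (18).* Before projection, the new error is

$$\Big(I-\frac{X_x^TX_x}{M}\Big)\delta-\frac{X_f^TX_x\delta}{M}+\frac{X_z^TD_we}{M}.$$

The first term has norm at most $\eta/8$. For the second, take unit vectors $h$ in (24), for which $\|\check\delta*h\|\le2L$ and $\|T_hf^b\|\le2L\sqrt M$. By (26), its norm is $O(\eta L^9p/M)=O(\eta L^{-3})$. The third term has norm at most $L\rho/\sqrt M=O(\eta L^{-1/2})$.

The total is at most $\eta/4$ for large $p$. Projection does not increase it, since $w_0\in\mathcal W$. This proves the induction step.

Finally, $\mathcal W$ and $\mathcal Z$ are semidefinite representable by the bounded real lemma. The argument allows an additive error $\eta^2p$ in the objective (17) and an error $\eta/4$ in the projection. Each of the $O(N\log(2+1/\varepsilon))$ convex programs can thus be solved to sufficient accuracy in polynomial time. $\blacksquare$

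**Remark 5:** Theorem 3 is an asymptotic result. Its logarithmic exponents are not optimized and are far too large for practical filter lengths. Unlike Theorem 1, it covers neither all filters nor a constant outlier fraction.

## IV. ILLUSTRATIVE EXAMPLES

### A. Example 1

Table I evaluates (1). By Corollary 3, its last column is the additional signal-to-noise ratio that each tap asymptotically requires if the worst-case coefficient error is to stay fixed.

**Table I.** Lost fraction of frequencies and minimax error growth

| $\alpha$ | $\beta$ | $\theta^*$ | $\tau(\theta^*)$ | dB per tap |
|---|---|---|---|---|
| 0.01 | 0 | 1/50 | 1.032 | 0.27 |
| 0.05 | 0.05 | 1/9 | 1.192 | 1.52 |
| 0.15 | 0.15 | 3/7 | 2.077 | 6.35 |
| 0.05 | 0.40 | 1/2 | 2.414 | 7.66 |
| 0.25 | 0 | 1/2 | 2.414 | 7.66 |

With 5% outliers in each signal, almost $8/9$ of the frequency response is determined to within a constant times the noise level, at every filter length. The last two rows show that 40% output outliers make input outliers five times as harmful.

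### B. Example 2

Suppose that every input and output sample is independently an outlier with probability $0.15$, and that there is no other noise. A regression sample is clean with probability $0.85^{p+1}$. This is about $0.20$ for $p=9$ and $7\times10^{-8}$ for $p=100$. For large $p$, a record of length $O(p\log p)$ typically contains no clean regression sample at all. Corollary 2, applied with $\alpha=\beta=0.16$, still gives exact recovery with high probability.

The FIR simulation in [3] uses outlier rates of $0.3$ in both signals. By part 2 of Theorem 2, no estimator has a worst-case guarantee at these rates. The success reported there must depend on the particular noise model of that experiment.

## V. CONCLUSION

We have determined the worst-case limits of FIR identification with arbitrary outliers in both input and output. The breakdown threshold is $\alpha+\beta=1/2$ at every filter length. Below it, a fraction $\theta^*=2\alpha/(1-2\beta)$ of the frequencies can be lost, and the minimax coefficient error grows by the factor $\tan(\pi(1+\theta^*)/4)$ per tap. The usual MCC estimator fails at $\alpha\approx1/p$, whereas its latent-input version attains these limits. Whether a polynomial-time method can tolerate a constant fraction of outliers for every filter remains open.
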